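# A Low-degree Threshold for Improving on the High-dimensional Sign Test under Independent Component Models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study high-dimensional location testing against dense Gaussian random alternatives, under an independent component model with known scatter matrix and unknown mixing matrix. The components are symmetric and sub-exponential, and have a normal convolution factor. Suppose that their moments of order below $k$ are those of the normal law; $k=4$ is always allowed. If $D\to\infty$ and $(n+p)D^{4k}=o(p^{k/2})$, we prove that the degree-$D$ likelihood ratio is asymptotically a function of the inverse norm sign statistic alone. No asymptotically normal polynomial statistic of degree $D$ with bounded null second moment is then more efficient than that sign statistic. For identically distributed components with known density, nonzero $k$th cumulant and Fisher information $J>1$, the threshold is sharp up to logarithmic factors. When $n\gg p^{k/2}\log^2p$, polynomials of degree $O(\log p)$, computable in polynomial time, have relative efficiency arbitrarily close to the optimal value $J$. Unrestricted tests achieve this as soon as $n\gg p$.

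**Keywords** High-dimensional location test, independent component model, low-degree polynomial, asymptotic relative efficiency, spatial sign

**MR(2010) Subject Classification** 62H15, 62F05, 68Q17

## 1 Introduction

Given observations $X_1,\dots,X_n\in\mathbb R^p$ with center $\mu$, we wish to test
$$H_0:\mu=0\ \longleftrightarrow\ H_1:\mu\ne0 \tag{1.1}$$
when $n$ and $p$ are both large. Moment-based tests were proposed in [2, 6], and a spatial sign test in [24]. Feng [10] and Feng, Liu and Ma [11] found that, for elliptical data, the best weight for a spatial sign is the inverse of the norm. Regularized sign procedures that use correlation information were developed in [12, 25].

Chen, Zou and Li [5] optimized the weight jointly with a projection direction. They obtained the inverse norm weight for elliptical distributions and also for independent component models, in which the error is a linear mixture of independent variables. Their optimality results compare projections of weighted signs with one another.

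Under independent component models, much better tests seem possible. For fixed $p$, one can estimate the mixing matrix and apply the optimal score to each component [18]. This improves on Hotelling's test by the Fisher information $J$ of a standardized component, which can be arbitrarily large. No such gain appears in Table 3 of [5]. There the weighted sign, unweighted sign and moment-based projection tests have nearly equal power, even for strongly non-normal components. Is this a weakness of signs, or is the extra information hard to use in high dimension?

We answer this question for polynomial statistics. Polynomials of polylogarithmic degree are a standard proxy for computationally feasible procedures [13, 15]. We assume that the scatter matrix is known and that the components are symmetric and sub-exponential, with a normal convolution factor. Power is averaged over dense Gaussian alternatives and over the unknown orientation of the mixing matrix. Let the components have normal moments below order $k$.

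1. If $(n+p)D^{4k}=o(p^{k/2})$, the inverse norm sign test is optimal among asymptotically normal polynomial statistics of degree $D$ with bounded null second moment. The competitors may use the component densities and the scale of each observation. The sign test uses neither.
2. Suppose that the scales are equal and that the components have a common known density with nonzero $k$th cumulant. If $n\gg p^{k/2}\log^2p$, explicit polynomials of degree $O(\log p)$ have relative efficiency arbitrarily close to $J$.
3. In the same setting, unrestricted tests have relative efficiency arbitrarily close to $J$ once $n\gg p$.

Thus, for sample sizes between about $p$ and $p^{k/2}$, restricting the degree leaves the detection rate unchanged and costs exactly the factor $J$ in efficiency.

The closest earlier result is due to Auddy and Yuan [1]. For components with nonzero kurtosis, they showed that estimating the mixing matrix needs about $p$ observations in general, and about $p^2$ for low-degree algorithms. This does not bound the efficiency of a location test, which could benefit from partial information about the mixture. The exponent $k/2$ also appears in the problem of finding one non-normal direction [9]; see [8] for the role of moment matching. Moitra and Wein [17] used sharp low-degree calculations to study error rates in the spiked Wigner model, whose null law is a product measure. Our null law is itself a mixture, as in the planted-versus-planted problems of [21]. Semerjian [23] conjectured a related universality of polynomial estimators in matrix denoising.

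Our proof starts from the cumulant inequality of Schramm and Wein [22]. We apply it to the difference between the true and the Gaussian likelihood expansions, so that no constant is lost. The main estimate is a bound on cumulant tensors of a Haar orthogonal matrix that remains useful at growing order. Related invariant expansions appear in [14].

Section 2 gives the optimality theorem and its counterpart for estimation. Section 3 shows when the Fisher information bound can be reached. Section 4 discusses the limits of the results, and the Appendix contains the proofs.

## 2 Optimality of the Sign Test among Polynomial Statistics

### 2.1 Model and Test Statistic

Let $X_i=\mu+s_i\Upsilon Z_i$, where $\Upsilon$ is a nonsingular matrix, not necessarily symmetric, and $s_i>0$ are scales. The case $s_i\equiv1$ is the independent component model [19]. As in Theorems 2.1 and 2.2 of [5], we treat $\Sigma=\Upsilon\Upsilon^\top$ as known. After multiplication by $\Sigma^{-1/2}$, the model is
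$$X_i=\mu+s_iOZ_i,\qquad i=1,\dots,n, \tag{2.1}$$
with an unknown orthogonal matrix $O$. All limits are taken as $n,p\to\infty$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

**Assumption 1** The entries $Z_{ia}$ are independent, and $Z_{ia}$ has a symmetric density $f_a$ with variance one. For some constants $\sigma,M>0$, we have $E\exp(|Z_{ia}|/M)\le2$ and $Z_{ia}=\sigma G_{ia}+W_{ia}$, where $G_{ia}$ is standard normal and independent of $W_{ia}$.

**Assumption 2** For a fixed even $k\ge4$, every $f_a$ has the same moments of order below $k$ as $N(0,1)$.

**Assumption 3** The numbers $w_i=1/s_i$ are nonrandom, $n^{-1}\sum_iw_i^2\to\omega\in(0,\infty)$, and $n^{-1}\max_iw_i^2\to0$.

Assumption 1 covers every standardized symmetric finite normal mixture, and it implies Assumption 2 with $k=4$. Assumption 3 holds almost surely for i.i.d. scales with $Es_i^{-2}<\infty$. Conditionally on the scales, the multivariate $t$ and mixture normal models of [5] are therefore included.

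Fix $\delta>0$ and put $\lambda=\delta\omega$. Let $P_0$ and $P_1$ be the laws obtained by drawing $O$ from Haar measure and taking, independently,
$$P_0:\ \mu=0,\qquad P_1:\ \mu\sim N\Big(0,\frac{\sqrt2\,\delta}{n\sqrt p}I_p\Big).$$
Under $P_1$, $n|\mu|^2/\sqrt{2p}\to\delta$ in probability. Averaging over $O$ has no effect on a rotation-invariant test. For any test, the power under $P_1$ is at least its worst-case power over $O$.

We call a statistic $F_n$ *regular with efficacy* $\nu$ if $E_0F_n^2$ is bounded, $F_n\xrightarrow{d}N(0,1)$ under $P_0$, and $F_n\xrightarrow{d}N(\nu,1)$ under $P_1$. Rejecting above the upper normal quantile $z_\alpha$ then gives limiting power $\Phi(\nu-z_\alpha)$. The ratio of two efficacies is the asymptotic relative efficiency.

The inverse norm sign statistic is
$$Q_n=\frac{\sum_{i<j}V_i^\top V_j}{\{\sum_{i<j}(V_i^\top V_j)^2\}^{1/2}},\qquad V_i=\frac{X_i}{|X_i|^2}.$$
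Apart from its variance estimate, this is the statistic of [10]. It projects each $V_j$ on $\sum_{i<j}V_i$, a running estimate of the optimal direction found in [5].

**Proposition 2.1** *Under Assumptions 1 and 3, $Q_n$ is regular with efficacy $\lambda$, and it differs by $o_P(1)$ from a regular quadratic polynomial in the data. If all $f_a$ equal a fixed $f$, the best limiting power at level $\alpha$ with $O$ known is $\Phi(J\lambda-z_\alpha)$, where $J=\int f'^2/f$.*

### 2.2 The Low-degree Likelihood Ratio

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ in the $np$ entries of the data. Their coefficients may depend on all the $f_a$ and $s_i$. Write $\|\cdot\|$ for the $L^2(P_0)$ norm and $\Pi_D$ for the orthogonal projection onto $\mathcal P_D$.

Let $L$ be the likelihood ratio of $P_1$ to $P_0$ when $O$ is also observed. Then $E_1F=E_0(F\,\Pi_DL)$ for all $F\in\mathcal P_D$. The polynomial $\Pi_DL$ is called the degree-$D$ likelihood ratio.

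**Theorem 2.2** *Suppose that Assumptions 1–3 hold, $D\to\infty$, and*
$$(n+p)D^{4k}=o(p^{k/2}). \tag{2.2}$$

(i) *Under $P_0$, $\Pi_DL=\exp(\lambda Q_n-\lambda^2/2)+o_P(1)$. Moreover,*
$$\sup_{0\neq F\in\mathcal P_D}\frac{(E_1F)^2}{E_0F^2}=\|\Pi_DL\|^2\longrightarrow e^{\lambda^2}. \tag{2.3}$$

(ii) *Every regular statistic $F_n\in\mathcal P_D$ has efficacy at most $\lambda$.*

(iii) *Every sequence of tests $\varphi_n$ with $\limsup E_0\varphi_n\le\alpha$ and $\|\varphi_n-\Pi_D\varphi_n\|\to0$ satisfies $\limsup E_1\varphi_n\le\Phi(\lambda-z_\alpha)$. The test $I(Q_n>z_\alpha)$ is such a sequence and attains the bound.*

The theorem places no upper limit on $p$. If $n\le p^{k/2-\epsilon}$ with $0<\epsilon\le1$, it allows any degree $D=o(p^{\epsilon/(4k)})$. Part (ii) covers all bounded degrees whenever $n=o(p^{k/2})$.

**Remark 2.3** As in [17], (2.3) says something about arbitrary tests. Suppose that $\varphi_n$ has level $\alpha$ and limiting power at least $\Phi(\lambda-z_\alpha)+\eta$, with $\eta>0$. Put
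$$F=\min\{e^{\lambda Q_n-\lambda^2/2},K\}+\eta\varphi_n .$$
We have $(E_1F)^2/E_0F^2\ge2E_1F-E_0F^2$. By the Neyman–Pearson lemma, the lower limit of the right side is at least $e^{\lambda^2}+\eta^2/2$ for a large fixed $K$. Hence a polynomial-time improvement on the sign test would give a polynomial-time statistic that beats every polynomial in (2.3). We do not prove that this is impossible.

### 2.3 Extension to Estimation

The best linear unbiased estimator of $\mu$ has risk $p/\sum_iw_i^2$. This Gauss–Markov bound extends to polynomials of growing degree.

**Theorem 2.4** *Suppose that Assumptions 1–2 and* (2.2) *hold. Let $\widehat\mu$ have coordinates in $\mathcal P_D$ and be unbiased for every $\mu$ and $O$. Then*
$$E_0|\widehat\mu|^2\ge\{1-o(1)\}\,\frac{p}{\sum_iw_i^2}.$$

## 3 Attaining the Fisher Information Bound

In this section $s_i\equiv1$, and all $f_a$ equal a fixed, known, non-normal density $f$ satisfying Assumption 1. Let $\kappa_d$ be its cumulants, and let $k$ be the least $d>2$ with $\kappa_d\ne0$.

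### 3.1 Polynomial and Unrestricted Statistics

**Theorem 3.1** *Suppose that $n/(p^{k/2}\log^2p)\to\infty$.*

(i) *For every $\epsilon>0$ there is a regular, rotation-invariant polynomial statistic of degree $O(\log p)$ with efficacy at least $(J-\epsilon)\lambda$. It is computable in time polynomial in $n$ and $p$, with an exponent depending on $f$ and $\epsilon$.*

(ii) *If $D/\log p\to\infty$, then $\|L-\Pi_DL\|\to0$, and the supremum in* (2.3) *tends to $e^{J^2\lambda^2}$.*

The construction does not estimate the columns $o_a$ of $O$. It estimates the tensors $\sum_ao_a^{\otimes d}$, which suffice to evaluate polynomial scores. Without a restriction on the statistic, far fewer observations are needed.

**Theorem 3.2** *Suppose that $n/p\to\infty$. For every $\epsilon>0$ there is a regular statistic with efficacy at least $(J-\epsilon)\lambda$.*

Its proof uses a consistent estimator of $O$. For $k=4$, such an estimator is given in [1]. We include a direct argument that works for every $k$.

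### 3.2 Asymptotic Efficiency Comparison

Table 1 collects the results.

| Sample size | Polynomials of degree $\lceil\log^2p\rceil$ | All statistics |
|---|---|---|
| $p\ll n\ll p^{k/2}/\log^{8k}p$ | $1$ | $J$ |
| $n\gg p^{k/2}\log^2p$ | $J$ | $J$ |

Table 1 Supremum of the efficiency of regular statistics relative to $Q_n$

The mixture $0.8N(0,1)+0.2N(0,16)$ used in [5] has $k=4$ and $J>2$ after standardization. To see the latter, take $g(x)=\sin(0.6x)$ in the bound $J\ge\mathrm{var}(x)(Eg')^2/Eg^2$, applied on the original scale.

Both the size of the gap and its range can be arbitrarily large. Take $Z=\sigma G+(1-\sigma^2)^{1/2}W$, where $W$ has the Gauss–Hermite quadrature law with $k/2$ nodes, as in [8]. The first non-normal moment has order $k$, and $J\to\infty$ as $\sigma\to0$.

## 4 Concluding Remarks

Below the threshold $p^{k/2}$, low-degree statistics can gain from unequal scales of the observations, and the inverse norm weight captures all of that gain. They gain nothing from non-normality of the components. Above the threshold, in the setting of Section 3, they recover the full Fisher information.

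The upper bounds on power remain true when $\Sigma$ is unknown, but our attainment results use $\Sigma$. Assumption 1 allows heavy tails through the scales and excludes components with polynomial tails. We have not determined the logarithmic factors at the threshold. Finally, Theorem 2.2 concerns polynomials and tests that they approximate. Its extension to all polynomial-time tests would require a complexity hypothesis, as Remark 2.3 explains.

## Appendix

We work under $P_0$ unless stated otherwise. Put $Y_i=w_iX_i=OZ_i$, so that $\mathcal P_D$ consists of the polynomials in $Y=(Y_1,\dots,Y_n)$ of degree at most $D$. Constants $C$ do not depend on $n$, $p$ or $D$. We write $\mathrm{He}_\alpha$ for the monic Hermite polynomials.

Let $\psi_a=-f_a'/f_a$ and $r_a(z)=\psi_a(z)-z$. The symbols $\psi$, $r$ and $\mathrm{id}$ denote the corresponding coordinatewise maps on $\mathbb R^p$. Since $\psi_a(Z_{ia})=E(G_{ia}\mid Z_{ia})/\sigma$, these scores have uniformly bounded moments of each order.

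We use the following *parity* property repeatedly. The map $Z_i\mapsto-Z_i$ preserves $P_0$ and commutes with $\Pi_D$. Hence, if one variable is odd in $Z_i$ and another is even in $Z_i$, they are orthogonal, and so are their projections.

For $\theta\in[-1,1]^p$, define $\Theta_d(\theta)=\sum_a\theta_ao_a^{\otimes d}$.

**Lemma A.1** *Let $d_1,\dots,d_q\ge4$ be even, $d=\sum_jd_j$, $p\ge d^2$, and $\theta_1,\dots,\theta_q\in[-1,1]^p$. Let $\mathcal K$ be the order-$d$ tensor of joint cumulants of $\Theta_{d_1}(\theta_1),\dots,\Theta_{d_q}(\theta_q)$ under Haar measure. Then*
$$|\mathcal K|\le d^{5d/4}p^{1-d/4}.$$

*Proof* We express $\mathcal K$ through rational functions of the dimension, find their order at infinity, and apply the maximum principle. Using rationality to make an asymptotic bound quantitative is in the spirit of [4].

*Step 1: rationality.* Put $\ell=d/2$. For a pairing $\pi$ of the tensor positions, let $\delta_\pi$ be the tensor whose entry is one when paired positions carry equal indices, and zero otherwise. Then $|\delta_\pi|=p^{\ell/2}$. The Weingarten formula [7] states that
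$$E\prod_{t=1}^dO_{i_ta_t}=\sum_{\pi,\pi'}\delta_\pi(i)\delta_{\pi'}(a)(\Omega_p^{-1})_{\pi\pi'},\qquad(\Omega_z)_{\pi\pi'}=z^{\#(\pi\vee\pi')},$$
where $\#(\pi\vee\pi')$ is the number of cycles formed by the two pairings. For $B\subset\{1,\dots,q\}$, summation over the columns gives
$$E\bigotimes_{j\in B}\Theta_{d_j}(\theta_j)=\sum_{\pi,\pi'}\delta_\pi\,(\Omega_p^{-1})_{\pi\pi'}\prod_K(p\,\bar\theta_K).$$
Here $\pi,\pi'$ pair the positions belonging to $B$, and $K$ runs over the classes into which $\pi'$ connects $B$. Also $\bar\theta_K=p^{-1}\sum_a\prod_{j\in K}\theta_{ja}\in[-1,1]$.

Keep the numbers $\bar\theta_K$ fixed, replace $p$ in the coefficients by a complex variable $z$, and apply the moment–cumulant formula. This defines rational functions $\gamma_\pi(z)$ with $\mathcal K=\sum_\pi\gamma_\pi(p)\delta_\pi$.

If $|z|\ge d^2$, every row of $z^{-\ell}\Omega_z-I$ has absolute sum
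$$\prod_{t=0}^{\ell-1}(1+2t/|z|)-1\le\tfrac12 .$$
The rows of $z^\ell\Omega_z^{-1}$ therefore have absolute sum at most $2$. The same holds for each $B$, with its own half-degree in place of $\ell$. The absolute coefficients in the moment–cumulant formula sum to at most $q^q$. Thus $\gamma_\pi$ has no pole in $d^2\le|z|<\infty$, and since $q\le d/4$,
$$|z^\ell\gamma_\pi(z)|\le q^q(2d^2)^q\le d^{3d/4}\qquad\text{for }|z|=d^2. \tag{A.1}$$

*Step 2: order at infinity.* Fix $p$, and let $p'\to\infty$ through multiples of $p$. Extend each $\theta_j$ periodically to length $p'$, which preserves every $\bar\theta_K$. Give the pairs of $\pi$ the distinct labels $1,\dots,\ell$. The corresponding entry of the cumulant tensor in dimension $p'$ is exactly $\gamma_\pi(p')$. Hence
$$\gamma_\pi(p')=\mathrm{cum}(F_1,\dots,F_q),\qquad F_j=\sum_{a\le p'}\theta_{ja}M_j(\xi_a),$$
where $M_j$ is a monomial of degree $d_j$ and $\xi_a$ consists of the first $\ell$ coordinates of $o_a$.

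We may write $\xi_a=(p'S)^{-1/2}g_a$, where the $g_a$ are independent $N(0,I_\ell)$ vectors and $S=p'^{-1}\sum_ag_ag_a^\top$. Then $H_j=p'^{\,d_j/2-1}F_j$ is a fixed function of finitely many averages, namely $S$ and the $p'^{-1}\sum_a\theta_{ja}g_a^\alpha$. This function is smooth near their expectations. The averages deviate from their expectations by $O(p'^{-1/2})$ in every $L^s$, and $|H_j|\le p'^{\,d}$. Replacing $H_j$ by its Taylor polynomial of degree $2q$ thus causes an error $O(p'^{-q})$ in every $L^s$.

The joint cumulant of $q$ polynomials in such averages is $O(p'^{\,1-q})$, a classical fact (see [3]). Indeed, take monomials of degrees $t_1,\dots,t_q$ and expand the averages. By independence, a term vanishes unless coincidences among the summation indices connect all $q$ monomials. There remain $O(p'^{\,\sum t_j-q+1})$ terms, each of size $O(p'^{-\sum t_j})$. It follows that
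$$\gamma_\pi(p')=p'^{\,q-\ell}\,O(p'^{\,1-q})=O(p'^{\,1-\ell}).$$

*Step 3.* By Step 2, the rational function $z^{\ell-1}\gamma_\pi(z)$ has no pole at infinity. The maximum principle and (A.1) give $|\gamma_\pi(p)|\le d^{3d/4}p^{1-\ell}$. There are at most $d^{d/2}$ pairings, and the lemma follows. □

**Lemma A.2** *Suppose that Assumptions 1–2 and* (2.2) *hold. Fix $m\ge1$ and $u_1,\dots,u_{2m}\in\{\psi,r\}$, not all equal to $\psi$. Let*
$$U=\prod_{l=1}^mp^{-1/2}\langle u_{2l-1}(Z_{2l-1}),u_{2l}(Z_{2l})\rangle .$$
*Then $\|\Pi_DU\|\to0$.*

*Proof* *Step 1: the inequality of* [22]. For $x=(x_1,\dots,x_n)$ near zero, define
$$\widetilde U(x)=\frac{E(Ue^{\langle x,Y\rangle})}{Ee^{\langle x,Y\rangle}}=\sum_\alpha\beta_\alpha x^\alpha .$$
We have $Y=\sigma OG+OW$, where $OG$ is standard normal and independent of $OW$. Therefore
$$U'=\sum_{|\alpha|\le D}\beta_\alpha\sigma^{-|\alpha|}\mathrm{He}_\alpha(OG)$$
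has transform $\sum_{|\alpha|\le D}\beta_\alpha x^\alpha$. The series $E\{(U-U')e^{\langle x,Y\rangle}\}$ then has no term of degree at most $D$, so $\Pi_DU=\Pi_DU'$.

For a homogeneous polynomial $R=\sum_{|\alpha|=d}\beta_\alpha x^\alpha$, put $|R|^2=\sum\alpha!\beta_\alpha^2/d!$. Then $|R|$ is the least norm of a tensor representing $R$, and so $|RR'|\le|R||R'|$. With subscripts denoting homogeneous parts,
$$\|\Pi_DU\|\le\|U'\|\le\sum_{d\le D}\sigma^{-d}\sqrt{d!}\,|\widetilde U_d|. \tag{A.2}$$

*Step 2: conditioning on $O$.* The cumulant generating function of $f_a$ is
$$K_a(y)=y^2/2+\sum_{d\ge k}\kappa_{a,d}\,y^d/d! .$$
Only even $d$ occur, and $|\kappa_{a,d}|/d!\le C^d$ by Assumption 1 and Cauchy's estimate. Thus $E(e^{\langle x,Y\rangle}\mid O)=e^{|x|^2/2+\mathcal N}$, where
$$\mathcal N=\sum_{d\ge k}\sum_{i=1}^n\sum_{a=1}^p\frac{\kappa_{a,d}}{d!}\langle o_a,x_i\rangle^d .$$
Under the exponential tilt of $f_a$ with parameter $y$, the means of $\psi_a$ and $r_a$ are
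$$\widetilde\psi_a(y)=y,\qquad\widetilde r_a(y)=y-K_a'(y)=O(y^{k-1}).$$
Consequently $\widetilde U=E(e^{\mathcal N}\prod_l\tau_l)/Ee^{\mathcal N}$, where the expectations are over $O$ and
$$\tau_l=p^{-1/2}\sum_a\widetilde u_{2l-1,a}(\langle o_a,x_{2l-1}\rangle)\,\widetilde u_{2l,a}(\langle o_a,x_{2l}\rangle).$$

If $u_{2l-1}=u_{2l}=\psi$, then $\tau_l=p^{-1/2}\langle x_{2l-1},x_{2l}\rangle$. This is nonrandom and has $|\tau_l|\le1$. Let $I\ne\emptyset$ be the set of the other $l$. For $l\in I$, every term of $\tau_l$ has even degree $d\ge k$. Its degree-$d$ part is $p^{-1/2}$ times a combination of the forms
$$\langle\Theta_d(\theta),x_{2l-1}^{\otimes j}\otimes x_{2l}^{\otimes(d-j)}\rangle,$$
with absolute coefficients summing to at most $C^d$.

The moment–cumulant formula under the tilted law of $O$ gives
$$\widetilde U=\prod_{l\notin I}\tau_l\cdot\sum_{\varpi}\prod_{B\in\varpi}R_B,\qquad R_B=\sum_{v\ge0}\frac1{v!}\,\mathrm{cum}\big((\tau_l)_{l\in B},\underbrace{\mathcal N,\dots,\mathcal N}_{v}\big),$$
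where $\varpi$ runs over the partitions of $I$.

*Step 3: summation.* The seminorm $[R]=\sum_{d\le D}(\sqrt{2D}/\sigma)^d|R_d|$ is submultiplicative. For $d\le D$ and $m'\le m$ we have $(d+2m')!\le C_m(2D)^d$. So (A.2) gives
$$\|\Pi_DU\|\le C_m\sum_\varpi\prod_{B\in\varpi}[R_B].$$

Expand $R_B$ by multilinearity. Each term is represented by a cumulant tensor of Lemma A.1, tensored with factors that carry the observation indices. A factor from $\tau_l$ has norm one. A factor from $\mathcal N$ has the form $\sum_{i\le n}e_i^{\otimes d}$ and has norm $\sqrt n$.

Condition (2.2) implies $D^8=o(p)$, so Lemma A.1 applies to every term of degree at most $D$. Put
$$\eta=\sum_{d\ge k}(CD^2p^{-1/4})^d=O(D^{2k}p^{-k/4}).$$
For large $n$ we obtain
$$[R_B]\le p\,(p^{-1/2}\eta)^{\#B}\sum_{v\ge0}\frac{(\sqrt n\,\eta)^v}{v!}\le\sqrt p\,\eta\,e^{\sqrt n\,\eta}.$$
Both $\sqrt p\,\eta$ and $\sqrt n\,\eta$ tend to zero by (2.2). □

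We next expand the likelihood ratio. Let
$$b_i=\frac{w_i}{(\sum_jw_j^2)^{1/2}},\qquad c_{ij}=\sqrt2\,b_ib_j,\qquad\lambda_n=\frac\delta n\sum_iw_i^2 .$$
Then $\max b_i\to0$, $\sum_{i<j}c_{ij}^2\to1$ and $\lambda_n\to\lambda$. For an odd coordinatewise map $u$ with uniformly bounded moments of each order, define
$$h_{ij}^u=p^{-1/2}\langle u(Z_i),u(Z_j)\rangle,\qquad T_m^u=\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}c_{ij}h_{ij}^u,\qquad T^u=T_1^u,$$
where $\mathcal M$ runs over the collections of $m$ disjoint pairs. Also put
$$U_a^u=\lambda_np^{-1/2}\sum_{i<j}c_{ij}u_a(Z_{ia})u_a(Z_{ja}),\qquad L^u=\prod_{a=1}^p(1+U_a^u).$$

The $U_a^u$ are independent and centered, and they sum to $\lambda_nT^u$. By the moment inequality for quadratic forms, they are $O(p^{-1/2})$ in every $L^s$. Hence $T^u$ has bounded moments of each order, and $E(L^u)^4\le(1+C/p)^p$ is bounded. Expanding the logarithm gives
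$$L^u=\exp\{\lambda T^u-\lambda^2\mathrm{var}(T^u)/2\}+o_P(1). \tag{A.3}$$
Lyapunov's theorem gives joint asymptotic normality of the $T^u$ along any subsequence on which the covariances
$$\mathrm{cov}(T^u,T^{u'})=\{1+o(1)\}\,p^{-1}\sum_a(Eu_au_a')^2 \tag{A.4}$$
converge.

**Lemma A.3** *Under Assumptions 1 and 3, $\|L-L^\psi\|\to0$. For $u\in\{\mathrm{id},\psi\}$,*
$$\lim_{m_0\to\infty}\limsup_n\Big\|L^u-\sum_{m\le m_0}\lambda^mT_m^u\Big\|=0 .$$

*Proof* Under $P_1$ and given $O$, the coordinates of $O^\top\mu$ are independent normal variables. Thus $L=\prod_a\Lambda_a$. Attributing the shift to $G$, we obtain
$$\Lambda_a=E\Big\{\sum_{j\ge0}\frac{(\varrho/2)^j}{j!}\mathrm{He}_{2j}\Big(\sum_ib_iG_{ia}\Big)\,\Big|\,Z\Big\},\qquad\varrho=\frac{\lambda_n}{\sigma^2}\sqrt{\frac2p}.$$
The terms with $j\ge2$ have total norm $O(1/p)$. Also
$$\mathrm{He}_2\Big(\sum_ib_iG_{ia}\Big)=2\sum_{i<j}b_ib_jG_{ia}G_{ja}+\sum_ib_i^2(G_{ia}^2-1),$$
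and the last sum has norm $o(1)$. Hence $\Lambda_a=1+U_a^\psi+\varepsilon_a$, where $\varepsilon_a$ is centered and $\max_a\|\varepsilon_a\|=o(p^{-1/2})$.

Expand $L-L^\psi$ over subsets of the coordinates. Different subsets give orthogonal terms, so
$$\|L-L^\psi\|^2\le\sum_{m\ge1}\frac{p^m}{m!}\,m^2\max_a\|\varepsilon_a\|^2\,(C/p)^{m-1}\to0 .$$

In the same expansion of $L^u$, the subsets of size $m$ contribute a term of squared norm at most $C^m/m!$. This term is a sum over $m$ distinct coordinates and $m$ arbitrary pairs. The corresponding sum in $\lambda_n^mT_m^u$ is over arbitrary coordinates and disjoint pairs.

Their difference consists of terms with distinct coordinates and overlapping pairs, and terms with disjoint pairs and a repeated coordinate. The squared coefficients of these two kinds sum to $O(\max b_i^2)$ and $O(1/p)$, respectively. Each term is a product over $2m$ distinct entries of $Z$. Products over different sets of entries are orthogonal, and each set occurs at most $(2m)!$ times. So the difference tends to zero for each fixed $m$. □

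*Proof of Proposition 2.1* Write $V_i=p^{-1}w_i\zeta_iOZ_i$, where $\zeta_i=p/|Z_i|^2$. The densities $f_a$ are uniformly bounded, so $P(|Z_i|^2\le tp)\le(Ct)^{p/2}$. Together with the law of large numbers, this gives $\zeta_i\to1$ in every $L^s$. Now
$$Q_n=\frac{\sum_{i<j}c_{ij}\zeta_i\zeta_jh_{ij}^{\rm id}}{\{\sum_{i<j}c_{ij}^2(\zeta_i\zeta_jh_{ij}^{\rm id})^2\}^{1/2}} .$$
By parity and the Cauchy–Schwarz inequality, the numerator is $T^{\rm id}+o_P(1)$. The sum $\sum c_{ij}^2(h_{ij}^{\rm id})^2$ has mean tending to one and variance $O(\max b_i^2)$. Inserting the $\zeta_i$ changes it by $o(1)$ in $L^1$. Therefore $Q_n=T^{\rm id}+o_P(1)$, and $T^{\rm id}\in\mathcal P_2$. Parity also gives $E_0Q_n^2=1$.

Since $EZ_{ia}\psi_a(Z_{ia})=1$, (A.4) gives $\mathrm{cov}(T^{\rm id},T^\psi)\to1$. Lemma A.3, (A.3) and Le Cam's third lemma, applied along subsequences, show that $Q_n$ and $T^{\rm id}$ have efficacy $\lambda$. If $f_a\equiv f$, then $\mathrm{var}(T^\psi)\to J^2$, and the last assertion is the Neyman–Pearson lemma. □

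For $f_a\equiv f$ and a fixed odd $u\neq0$ with all moments, the same argument shows that
$$T^u/Eu^2\ \text{ is regular with efficacy }\ \lambda(Eu\psi)^2/Eu^2 . \tag{A.5}$$
This efficacy tends to $J\lambda$ as $u\to\psi$ in $L^2(f)$.

*Proof of Theorem 2.2* Since $\mathrm{id}=\psi-r$, the difference $\prod_{\mathcal M}h_{ij}^\psi-\prod_{\mathcal M}h_{ij}^{\rm id}$ is a signed sum of fewer than $4^m$ variables of the type in Lemma A.2. Its projection tends to zero, uniformly in $\mathcal M$ because the $Y_i$ are exchangeable.

By parity, these projections are orthogonal when the collections $\mathcal M$ cover different sets of observations. Each set is covered by at most $(2m)!$ collections, and $\sum_{\mathcal M}\prod c_{ij}^2\le1$. Thus $\|\Pi_D(T_m^\psi-T_m^{\rm id})\|\to0$ for every $m$. Lemma A.3 now gives
$$\|\Pi_D(L-L^{\rm id})\|\to0 . \tag{A.6}$$

(i) By (A.3) and the moment bounds, $L^{\rm id}$ is approximated in $L^2$, to any limiting accuracy, by a fixed polynomial in $T^{\rm id}$. Since $D\to\infty$, we get $\|L^{\rm id}-\Pi_DL^{\rm id}\|\to0$. With (A.6), this gives $\|\Pi_DL-L^{\rm id}\|\to0$. Both assertions follow from (A.3) and Proposition 2.1.

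(ii) The variables $L^2$ and $(L^{\rm id})^2$ are uniformly integrable, and $F_n$ is bounded in $L^2$. So $F_nL$ and $F_nL^{\rm id}$ are uniformly integrable. By (A.6),
$$\nu=\lim E_1F_n=\lim E_0(F_nL^{\rm id}).$$
Along a subsequence, $(F_n,T^{\rm id})$ converges in law to a pair $(\xi',\xi)$ with standard normal marginals. The rearrangement inequality yields
$$\nu=E(\xi'e^{\lambda\xi-\lambda^2/2})\le E(\xi e^{\lambda\xi-\lambda^2/2})=\lambda .$$

(iii) We have
$$|E_0\varphi_n(L-L^{\rm id})|\le\|\varphi_n-\Pi_D\varphi_n\|\,\|L-L^{\rm id}\|+\|\Pi_D(L-L^{\rm id})\|\to0 .$$
The bound follows from (A.3) and the Neyman–Pearson lemma. Polynomials are dense in Gaussian $L^2$, so $I(Q_n>z_\alpha)$ is approximated by polynomials in $T^{\rm id}$. It attains the bound by Proposition 2.1. □

*Proof of Theorem 2.4* Let $m_i=\Pi_D\{Or(Z_i)\}$, taken coordinatewise. Add an independent vector $Z_{n+1}$, and put $Y_{n+1}=OZ_{n+1}$. Lemma A.2, with $n+1$ observations and degree $D+1$, gives
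$$E|m_i|^2=E\{\langle m_i,Y_{n+1}\rangle\langle r(Z_i),Z_{n+1}\rangle\}\le(E|m_i|^2)^{1/2}\,o(\sqrt p).$$
Hence $E|m_i|^2=o(p)$. The $m_i$ are orthogonal by parity.

Differentiate the unbiasedness identity at $\mu=0$, take the trace, and integrate by parts. This gives
$$p=E\Big\langle\widehat\mu,\sum_iw_iO\psi(Z_i)\Big\rangle=E\Big\langle\widehat\mu,\sum_iw_i(Y_i+m_i)\Big\rangle\le\{1+o(1)\}\Big(E|\widehat\mu|^2\,p\sum_iw_i^2\Big)^{1/2},$$
which proves the theorem. □

The next lemma is the construction behind Theorem 3.1. It uses the square unfolding of a tensor [20] and products of independent estimates, in the spirit of [13].

**Lemma A.4** *Under the conditions of Theorem 3.1, let $u$ be a fixed odd polynomial. There is a kernel $\widehat h$, built from $o(n)$ pilot observations and odd in each of its two arguments, such that*
$$\|\widehat h(X_i,X_j)-h_{ij}^u\|\to0$$
*for distinct $i,j$ outside the pilot sample. It is a rotation-invariant polynomial of degree $O(\log p)$ in $X_i$, $X_j$ and the pilot sample, and it is computable in polynomial time.*

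*Proof* Every construction below commutes with rotations, so we calculate with $O=I$. Write $\Theta_d=\sum_ao_a^{\otimes d}$. Then $|\Theta_d|^2=p$, and every unfolding of $\Theta_d$ into a matrix with nonempty sets of row and column positions has operator norm one.

For a random tensor $R$, put $\|R\|_*^2=\sup_{|B|=1}E\langle R,B\rangle^2$. For independent $R$ and $R'$,
$$\|R\otimes R'\|_*=\|R\|_*\|R'\|_*,\qquad E\langle R,R'\rangle^2\le\|R\|_*^2\,E|R'|^2 . \tag{A.7}$$
Call an estimator of $\Theta_d$ *accurate* if its error $\mathcal E$ satisfies $E|\mathcal E|^2=o(p)$ and $\|\mathcal E\|_*^2=o(1/p)$. Independent copies are obtained from fresh observations, and only boundedly many are needed.

*Step 1: order $k$.* Let $H(z)$ be the Hermite tensor of order $k$. Its entries are the products $\prod_a\mathrm{He}_{\alpha_a}(z_a)$ with $|\alpha|=k$. We have $E\,\mathrm{He}_j(Z_{ia})=0$ for $0<j<k$, and $E\,\mathrm{He}_k(Z_{ia})=\kappa_k$. So $EH(Z_i)=\kappa_k\Theta_k$. Entries with different supports are uncorrelated, and each support carries boundedly many entries. Hence $\|H(Z_i)-\kappa_k\Theta_k\|_*\le C$.

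Take $v=\lceil\log p\rceil$ disjoint batches of size $n_1$, where $n_1\gg p^{k/2}\log p$ and $vn_1=o(n)$. Write the average of $H/\kappa_k$ over batch $t$ as $\Theta_k+\Delta_t$. Regard these tensors as symmetric $p^{k/2}\times p^{k/2}$ matrices, so that $\Theta_k$ is a projection of rank $p$. With $\epsilon_n=Cp^{k/2}/n_1=o(1/v)$,
$$\|\Delta_t\|_*^2\le\epsilon_np^{-k/2},\qquad E|\Delta_ty|^2\le\epsilon_n|y|^2\quad\text{for every vector }y .$$

Put $\widehat\Theta_k=\prod_{t\le v}(\Theta_k+\Delta_t)$. Its error is a sum of mutually orthogonal products, indexed by the nonempty set $S$ of positions occupied by a $\Delta_t$. If a product contains $\Theta_k$, multiplying outward from that factor bounds its mean squared norm by $p\epsilon_n^{\#S}$. The remaining product has mean squared norm at most $p^{k/2}\epsilon_n^v$. Isolating one $\Delta_t$ and using (A.7) bounds $\|\cdot\|_*^2$ of each product by $p^{-k/2}\epsilon_n^{\#S}$. Therefore
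$$E|\mathcal E|^2\le p\{(1+\epsilon_n)^v-1\}+p^{k/2}\epsilon_n^v=o(p),\qquad\|\mathcal E\|_*^2=o(p^{-k/2}). \tag{A.8}$$

*Step 2: all even orders.* The tensor $\Theta_2=I$ is known. Contracting two tensors $\Theta$ along some of their indices gives another such tensor. In matrix notation, contracting independent estimators produces the error
$$\Theta\mathcal E'+\mathcal E\Theta'+\mathcal E\mathcal E' .$$
The first two terms satisfy the accuracy bounds, because the unfoldings have operator norm one. It remains to treat $\mathcal E\mathcal E'$.

For order $4$, contract two copies of $\widehat\Theta_k$ along $k-2$ indices. By (A.7) and (A.8),
$$E|\mathcal E\mathcal E'|^2\le p^2\|\mathcal E\|_*^2E|\mathcal E'|^2=o(p),\qquad\|\mathcal E\mathcal E'\|_*^2\le\|\mathcal E\|_*^2E|\mathcal E'|^2=o(1/p).$$

To pass from order $d$ to order $d+2$, contract along one index with an accurate estimator of $\Theta_4$. Its error $\mathcal E'$ is a $p\times p^3$ matrix. Invariance under signed permutations gives $E(\mathcal E'\mathcal E'^\top)=p^{-1}E|\mathcal E'|^2I=o(1)I$, so $E|\mathcal E\mathcal E'|^2=o(p)$. For $|B|=1$,
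$$E\langle\mathcal E\mathcal E',B\rangle^2\le\|\mathcal E\|_*^2\,E|B\mathcal E'^\top|^2\le p\,\|\mathcal E\|_*^2\|\mathcal E'\|_*^2=o(1/p).$$
Thus every fixed even order has an accurate estimator.

*Step 3: polynomial scores.* Define symmetric tensors $\mathcal A_j(z)$ by
$$\sum_{j\ge0}\frac{\langle\mathcal A_j(z),x^{\otimes j}\rangle}{j!}=e^{\langle x,z\rangle-|x|^2/2}\,e^{-\mathcal N(x)},\qquad\mathcal N(x)=\sum_{d\ge k}\frac{\kappa_d}{d!}\langle\Theta_d,x^{\otimes d}\rangle,$$
for $x\in\mathbb R^p$. Their entries are $\prod_aA_{\alpha_a}(z_a)$, where the $A_j$ are the Appell polynomials of $f$. These polynomials are centered for $j\ge1$, so entries with different supports are orthogonal. Hence $\|\mathcal A_j(Z_i)\|_*\le C_j$.

Take $j$ independent estimators $\mathcal N+\varepsilon_1,\dots,\mathcal N+\varepsilon_j$ of $\mathcal N$ up to degree $j$, each formed from accurate tensors. In the series for $e^{-\mathcal N}$, replace $\mathcal N^m$ by the average of the products of $m$ distinct estimators. This defines $\widehat{\mathcal A}_j(z)$.

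Let $\varepsilon^{[m]}$ be the average of the products of $m$ distinct $\varepsilon_t$. By the binomial formula, the modified series agrees up to degree $j$ with
$$e^{-\mathcal N}\sum_{m\le j}(-1)^m\varepsilon^{[m]}/m! .$$
So $\widehat{\mathcal A}_j(z)-\mathcal A_j(z)$ is a fixed linear combination of symmetrized tensors $\mathcal E_1\otimes\dots\otimes\mathcal E_m\otimes\mathcal A_{j_0}(z)$, with $m\ge1$ and independent errors. By (A.7), $\|\widehat{\mathcal A}_j(Z_i)-\mathcal A_j(Z_i)\|_*\to0$.

Let $j,j'$ be odd, and use independent pilot samples for the three estimated factors below. A further application of (A.7) gives
$$E\Big\{\big\langle\widehat\Theta_{j+j'},\widehat{\mathcal A}_j(Z_i)\otimes\widehat{\mathcal A}_{j'}(Z_{i'})\big\rangle-\sum_aA_j(Z_{ia})A_{j'}(Z_{i'a})\Big\}^2\le C\,E|\mathcal E|^2+o(1)|\Theta_{j+j'}|^2=o(p),$$
where $\mathcal E$ is the error of $\widehat\Theta_{j+j'}$.

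Finally, $u$ is a linear combination of the $A_j$ with odd $j$. The corresponding combination of these estimators, divided by $\sqrt p$, is $\widehat h$. It is odd in each argument. Its computation needs only sample averages and $O(\log p)$ operations on tensors of bounded order. □

*Proof of Theorem 3.1* Since $f$ has an exponential moment, odd polynomials are dense among the odd functions in $L^2(f)$.

(i) Choose an odd polynomial $u$ with $(Eu\psi)^2/Eu^2\ge J-\epsilon$. Put
$$F_n=\frac1{Eu^2}\sum_{i<j}c_{ij}\widehat h(X_i,X_j),$$
with the sum over pairs outside the pilot sample. The omitted pairs have total squared weight $o(1)$. Parity and Lemma A.4 give $\|F_n-T^u/Eu^2\|\to0$. Now apply (A.5) and contiguity.

(ii) By Lemma A.3, it suffices to approximate each $T_m^\psi$ by elements of $\mathcal P_D$. Take $m$ independent copies of $\widehat h$, for an odd polynomial $u$ close to $\psi$. Discard the collections $\mathcal M$ that meet a pilot sample. In each remaining collection, replace the $l$th factor $h_{ij}^\psi$ by the $l$th copy.

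The factors are independent, and parity applies as before. The limiting error is therefore at most $C_m\|u-\psi\|_{L^2(f)}$, which is arbitrarily small. The resulting polynomial has degree $O(\log p)\le D$. Finally, $\|L\|^2\to e^{J^2\lambda^2}$ by Lemma A.3 and (A.3). □

*Proof of Theorem 3.2* *Step 1: a contrast.* Let $\chi$ be the characteristic function of $f$, and put $q(t)=t^{-2}\log\chi(t)+1/2$. This function is analytic near zero, with a nonzero leading term of order $t^{k-2}$. Choose $t>0$ and a sign $\varsigma$ such that $\chi>0$ and $\varsigma q$ is strictly increasing on $[0,t]$. For a unit vector $y$,
$$E\cos(t\langle y,Z_1\rangle)=\exp\Big\{-\frac{t^2}2+t^2\sum_ay_a^2\,q(t|y_a|)\Big\}.$$
Thus $\varsigma E\cos(t\langle y,Z_1\rangle)\le\varsigma\chi(t)$. For each $\eta>0$, the gap is bounded away from zero when $\max_a|y_a|\le1-\eta$.

Take $n_0$ with $p\ll n_0\ll n$, and put $N=n_0p$. Let $\widehat O$ maximize $\varsigma\sum_{i\le n_0}\sum_a\cos\{t(\widehat O^\top X_i)_a\}$ over orthogonal matrices.

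*Step 2: consistency.* Put $F(R,Z)=N^{-1}\sum_{i\le n_0}\sum_a\cos\{t(RZ_i)_a\}$. For orthogonal $R$ and $R'$,
$$|F(R,Z)-F(R',Z')|\le tN^{-1/2}\big(|Z-Z'|+\|R-R'\|_{\rm op}|Z|\big).$$
We claim that $\sup_R|F-EF|\to0$ in probability. By the display, truncating the entries of $Z$ at a large level $K$ has a uniformly small effect in expectation. For truncated entries, it suffices to consider an operator-norm net of fixed mesh. Such a net has $e^{O(p^2)}=e^{o(N)}$ points.

Changing $\eta N$ entries changes $F$ by at most $2tK\sqrt\eta$. Concentration of product measures in Hamming distance [16] then shows that $F$ is within $2tK\sqrt\eta$ of its median, except with probability at most $4e^{-\eta^2N/2}$. A union bound proves the claim.

By the claim and Step 1, for each $\eta>0$ all but $o_P(p)$ rows of $R=\widehat O^\top O$ have an entry of modulus above $1-\eta$. For small $\eta$, these entries lie in distinct columns. So there is a signed permutation matrix $R_0$, depending on the pilot sample, with $E|R-R_0|^2=o(p)$.

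*Step 3: the statistic.* Choose a smooth, odd, compactly supported $u$ with $(Eu\psi)^2/Eu^2\ge J-\epsilon$. We first show that, uniformly over orthogonal $R$,
$$E\langle y,u(RZ_1)\rangle^2\le C|y|^2 . \tag{A.9}$$
The function $g(z)=\langle y,u(Rz)\rangle$ is odd. It satisfies $|\nabla g|\le C|y|$ and $|\partial_b^2g|\le Cv_b$, where $v_b=\sum_a|y_a|R_{ab}^2$. The matrix $(R_{ab}^2)$ is doubly stochastic, so $\sum_bv_b^2\le|y|^2$. The Efron–Stein inequality and Taylor's formula give
$$Eg(Z_1)^2\le\sum_bE\{g(Z_1)-g(Z_1-Z_{1b}e_b)\}^2\le C\Big(E|\nabla g(Z_1)|^2+\sum_bv_b^2\Big),$$
which proves (A.9).

For $i,j>n_0$, let $\widehat h_{ij}=p^{-1/2}\langle u(\widehat O^\top X_i),u(\widehat O^\top X_j)\rangle$ and $d_i=R_0^\top u(RZ_i)-u(Z_i)$. Then $E|d_i|^2\le C\,E|R-R_0|^2=o(p)$, and
$$\sqrt p\,(\widehat h_{ij}-h_{ij}^u)=\langle d_i,R_0^\top u(RZ_j)\rangle+\langle u(Z_i),d_j\rangle .$$
Conditioning on the pilot sample and using (A.9), we get $\|\widehat h_{ij}-h_{ij}^u\|\to0$. By parity, $\sum_{n_0<i<j}c_{ij}\widehat h_{ij}/Eu^2$ differs from $T^u/Eu^2$ by $o(1)$ in $L^2$. The theorem follows from (A.5) and contiguity. □
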